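\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}

\title{\bf On Separation of Level Sets for Any Number of Quadratic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small{\bf Abstract.}\; When a level set of one quadratic function is disconnected, a hyperplane passes between its components. We determine what replaces the hyperplane for the common level set $X$ of $m$ quadratic functions on $\R^n$. If their gradients are linearly independent on $X$, every path between two components meets an affine subspace of codimension at most $m$ that is disjoint from $X$. If one of the two components is bounded and $n>m$, codimension $m-1$ suffices, and $X$ may have arbitrary singularities. Both bounds are optimal for every $m\ge2$. In particular, a smooth disconnected intersection of $m$ quadrics can meet every affine subspace of codimension $m-1$. The separating subspaces come from linear combinations of the given functions. When the gradients are independent, such subspaces also detect all higher homology of $X$ and yield an $\mathcal S$-lemma with any number of equality constraints.

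\medskip
{\bf Key words.}\; Quadratic Mapping, Level Sets, Separation, Intersection of Quadrics, $\mathcal S$-lemma, Lagrangian.

{\bf Mathematics Subject Classification (2020).} 90C20, 90C26, 14P25.
\end{quote}

\section{Introduction}\label{sec:intro}

Let $f_j(x)=x^TA_jx+2a_j^Tx+\alpha_j$, $j=1,\dots,m$, be quadratic functions on $\R^n$, where the symmetric matrices $A_j$ are allowed to vanish, and write $F=(f_1,\dots,f_m)$. In the terminology of Nguyen and Sheu \cite[2019]{NS}, $\{g=0\}$ \emph{separates} a set if $g$ has no zero on the set and takes both signs there. For one function $f$, Nguyen, Chu and Sheu \cite[Theorem 2.3]{NCS} showed that a quadric $\{g=0\}$ separates $\{f=0\}$ exactly when some $g-\lambda f$ is affine and its zero set separates $\{f=0\}$. Separation of one quadric is thus a matter of hyperplanes.

This fact matters in optimization. Separation accounts for the exceptional case of the $\mathcal S$-lemma with equality \cite{XWS,NS}, and it enters the study of whether two quadrics intersect \cite{NSX}; see also \cite{WSN}. The authors of \cite{NCS} regard it as basic to strong duality and ask for an extension to subsets of $\R^n$. The subsets that occur in quadratic optimization are cut out by further quadratic constraints, so we ask: \emph{what separates the components of $X=\{f_1=\dots=f_m=0\}$?}

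Hyperplanes do not. We shall see that a smooth disconnected intersection of two quadrics can meet every hyperplane. The number of components is not bounded in terms of $m$ either: for three projective quadrics it can grow quadratically with the dimension \cite{DIK}. Nevertheless, the question has a linear answer that does not depend on $n$. Call a non-empty affine subspace a \emph{flat}. We prove the following.

\begin{itemize}
\item If the gradients of the $f_j$ are linearly independent on $X$, then every path joining two components of $X$ meets a flat of codimension at most $m$ that is disjoint from $X$. More generally, flats of codimension at most $m+i$ detect every $i$-dimensional homology class of $X$ (Theorem \ref{thm:regular}).
\item If one of the two components is bounded and $n>m$, then codimension $m-1$ suffices, with no assumption on the gradients (Theorem \ref{thm:bounded}).
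\item The bounds $m+i$ and, for $m\ge2$, $m-1$ cannot be lowered, even if all flats disjoint from $X$ are admitted (Theorem \ref{thm:sharp}).
\end{itemize}

The first theorem also covers strict inequalities, and the second covers non-strict ones. The flats of the first theorem also decide solvability. This gives an $\mathcal S$-lemma with any number of equality constraints whose gradients are independent on their common zero set (Theorem \ref{thm:alternative} and Corollary \ref{cor:slemma}).

Intersections of several real quadrics have been studied by Agrachev \cite[1988]{Ag}, Larsen and Lindenstrauss \cite[2005]{LL}, Degtyarev, Itenberg and Kharlamov \cite[2008]{DIK}, and Agrachev and Lerario \cite[2012]{AL}. The spectral sequences of \cite{Ag,AL} express homology through the inertia of the linear combinations of the quadrics. In particular, they relate disconnectedness to the presence of combinations with few negative eigenvalues. Our aim is to exhibit the linear objects that stand between two given components and to find their exact codimension. Combinations with one negative eigenvalue, and the hyperplanes between their two sheets, were used to describe convex hulls by Yildiran \cite[2009]{Yi}, Dey, Mu\~noz and Serrano \cite[2021]{DMS}, Blekherman, Dey and Sun \cite[2022]{BDS}, and Blekherman and Dunbar \cite[2024]{BD}. Those works treat two or three quadrics, or assume a form of hidden convexity.

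Our method owes to Agrachev the idea of viewing the complement of $X$ through the sets $\{\sum\lambda_jf_j<0\}$. A cell-by-cell construction over the sphere of multipliers was used by Balreira \cite[2008]{Ba} for local diffeomorphisms. Lemma \ref{lem:selection} is a variant of the selection theorems of Michael \cite{Mi} and Uspenskij \cite{Us}.

We now fix notation. Let $0\le p\le m$ and put
\begin{align*}
X&=\{x\in\R^n:\ f_j(x)=0\ (j\le p),\quad f_j(x)<0\ (j>p)\},\\
X_{\le}&=\{x\in\R^n:\ f_j(x)=0\ (j\le p),\quad f_j(x)\le0\ (j>p)\}.
\end{align*}
For $p=m$ both are the level set $\{F=0\}$. We call $X$ \emph{regular} if $\nabla f_1,\dots,\nabla f_p$ are linearly independent at every point of $X$. This is automatic when $p=0$ or $X=\emptyset$. By Sard's theorem it holds for almost all choices of the constants $\alpha_j$. The \emph{multipliers} and \emph{Lagrangians} of the system are
\[
\Lambda=\{\lambda\in S^{m-1}:\ \lambda_j\ge0\ (j>p)\},\qquad f_\lambda=\sum_{j=1}^m\lambda_jf_j\quad(\lambda\in\Lambda),
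\]
where $S^{m-1}$ is the unit sphere of $\R^m$. Every Lagrangian is non-positive on $X_\le$.

\begin{definition}\label{def:ridge}
Let $\varphi$ be a quadratic function, and let $E(\varphi)$ be the span of the eigenvectors of its Hessian with non-negative eigenvalues. If $\varphi$ has a stationary point $x_0$ with $\varphi(x_0)\ge0$, the flat
\[
R(\varphi)=x_0+E(\varphi)
\]
is the \emph{ridge} of $\varphi$. Otherwise $\varphi$ has no ridge. We denote by $\cR_r$ the union of all ridges $R(f_\lambda)$, $\lambda\in\Lambda$, of codimension at most $r$.
\end{definition}

Two stationary points differ by a vector in the kernel of the Hessian, so the choice of $x_0$ is irrelevant. After an affine change of variables, $\varphi$ takes one of two forms:
\begin{align}
&x_1+\psi(x_2,x_3,\dots) &&\text{if $\varphi$ has no stationary point;}\label{form:1}\\
&c-\|u\|^2+\|v\|^2,\quad x=(u,v,w) &&\text{otherwise.}\label{form:2}
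\end{align}
In \eqref{form:2} we use a rescaled eigenbasis centered at $x_0$. Three observations follow at once.

\begin{itemize}
\item A function of the form \eqref{form:2} has a ridge exactly when $c\ge0$. The ridge is $\{u=0\}$, its codimension is the number of negative eigenvalues, and $\varphi\ge0$ on it.
\item A ridge of codimension $0$ exists exactly when $\varphi\ge0$ everywhere. This is the certificate used in the classical $\mathcal S$-procedure.
\item If $X$ is regular, then $X\cap\cR_r=\emptyset$ for every $r$. Indeed, at a point $z\in X\cap R(f_\lambda)$ we would have $0\ge f_\lambda(z)=c+\|v\|^2\ge0$. Then $\lambda_j=0$ for $j>p$, and $u=v=0$ gives $\nabla f_\lambda(z)=0$. This contradicts regularity.
\end{itemize}

The ridge of $1-x_1^2+x_2^2$ is the line $x_1=0$ between the branches of the hyperbola. A flat of codimension two or more separates nothing by itself, but a family of such flats can.

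\begin{example}\label{ex:circle}
Let $f_1=1-x_1^2-x_2^2$, $f_2=x_2$ and $p=m=n=2$, so that $X=\{(\pm1,0)\}$. The ridge of $f_1+2tf_2$ is the point $(0,t)$. Lagrangians with $\lambda_1\le0$ have no ridge. Hence $\cR_1=\emptyset$, while $\cR_2$ is the line $x_1=0$ between the two points of $X$.
\end{example}

We shall use two standard facts from topology. Homology is singular, with integer coefficients unless $\Z_2$ is indicated. A space is \emph{$k$-connected} if it is non-empty and every map of a sphere of dimension at most $k$ into it is null-homotopic. Thus $(-1)$-connected means non-empty.

\begin{lemma}\label{lem:convex}
Let $B$ be an open subset of a Euclidean space, and let $V\subset B\times\R^k$ be open with non-empty convex fibers over $B$. Then the projection $V\to B$ is a homotopy equivalence.
\end{lemma}

A partition of unity gives a section, and $V$ retracts onto it along segments.

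\begin{lemma}[see {\cite[Chapter VI]{Br}}]\label{lem:tube}
Let $M$ be an open subset of a Euclidean space. Let $0$ be a regular value of a smooth map $\Phi:M\to\R^m$, put $Y=\Phi^{-1}(0)$, and let $N(y)$ be a right inverse of $D\Phi(y)$ depending continuously on $y\in Y$. With coefficients in $\Z$ or $\Z_2$ and for $i\ge0$, there is a homomorphism
\[
T:H_i(Y)\longrightarrow H_{m+i-1}(M\setminus Y)
\]
with the following property. If $K_0$ is a finite complex, $\eta:K_0\to Y$ is continuous and $\xi\in H_i(K_0)$, then for all small $\rho>0$ the class $T(\eta_*\xi)$ is the image of $\xi\times[S^{m-1}]$ under
\begin{equation}\label{eq:tube}
s_0(t,\lambda)=\eta(t)-\rho N(\eta(t))\lambda .
\end{equation}
If $H_{m+i}(M)=0$, then $T$ is injective.
\end{lemma}

Up to sign, $T$ is the Thom isomorphism $H_i(Y)\cong H_{m+i}(M,M\setminus Y)$ followed by the boundary map of the pair. Here $[S^0]=[1]-[-1]$. Note that $\Phi(s_0(t,\lambda))=-\rho\lambda+O(\rho^2)$ uniformly, so $\lambda^T\Phi(s_0(t,\lambda))<0$ for small $\rho$.

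\section{Separation Theory for Common Level Sets}\label{sec:theory}

Stationary points and inertia can jump when a quadratic function varies. The first lemma shows that limits of points on ridges nevertheless remain on ridges.

\begin{lemma}\label{lem:closed}
Let quadratic functions $\varphi_k$ converge coefficientwise to $\varphi$. Suppose that each $\varphi_k$ has a ridge of codimension at most $r$, that $z_k\in R(\varphi_k)$, and that $z_k\to z$. Then $\varphi$ has a ridge of codimension at most $r$, and $z\in R(\varphi)$. In particular, $\cR_r$ is closed.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that the spaces $E(\varphi_k)$ have a common dimension and converge to a subspace $E$ of codimension at most $r$. Let $2A$ be the Hessian of $\varphi$. For each $k$, the space $E(\varphi_k)$ is invariant under the Hessian of $\varphi_k$ and contains $\nabla\varphi_k(z_k)$. Taking limits gives
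\[
AE\subset E,\qquad A|_E\succeq0,\qquad \nabla\varphi(z)\in E,\qquad \varphi\ge0\ \text{ on } z+E.
\]
A quadratic function bounded below on a flat attains its minimum there. Let $x_0$ minimize $\varphi$ on $z+E$. The vector $\nabla\varphi(x_0)=\nabla\varphi(z)+2A(x_0-z)$ lies in $E$ and is orthogonal to $E$, so it vanishes. Since $\varphi(x_0)\ge0$, the function $\varphi$ has a ridge. Finally, $E\subset E(\varphi)$, so this ridge contains $x_0+E=z+E$. The last assertion follows because $\Lambda$ is compact.
\end{proof}

When $\varphi$ has a ridge, the set $\{\varphi<0\}$ surrounds it. The key observation is that the part of this set visible from a point off the ridge is contractible. For $r\ge0$, define
\[
W_r(\varphi,z)=\{x:\ \varphi(x)<0,\ \ [z,x]\cap R(\varphi)=\emptyset\}
\]
if $\varphi$ has a ridge of codimension at most $r$, and $W_r(\varphi,z)=\{\varphi<0\}$ otherwise. Here $[z,x]$ is the closed segment.

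\begin{lemma}\label{lem:visible}
If $z$ does not lie on a ridge of $\varphi$ of codimension at most $r$, then $W_r(\varphi,z)$ is $(r-1)$-connected.
\end{lemma}

\begin{proof}
\emph{Case 1: $\varphi$ has the form \eqref{form:1}.} The set $\{\varphi<0\}$ is the region below a graph, which is contractible.

\emph{Case 2: $\varphi$ has the form \eqref{form:2} with $c<0$.} Since $\varphi(tx)=(1-t^2)c+t^2\varphi(x)$, the set $\{\varphi<0\}$ is star-shaped about the stationary point.

\emph{Case 3: $\varphi$ has the form \eqref{form:2} with $c\ge0$ and $u\in\R^\nu$.} The hypothesis on $z$ excludes $\nu=0$. The map
\begin{equation}\label{eq:sphere}
(u,v,w)\longmapsto\Big(\frac{u}{\|u\|},\ \|u\|-\sqrt{c+\|v\|^2},\ v,\ w\Big)
\end{equation}
is a homeomorphism of $\{\varphi<0\}$ onto the product of $S^{\nu-1}$ and a convex set. If $\nu>r$, this product is $(r-1)$-connected. If $\nu\le r$, the $u$-component $u_z$ of $z$ is non-zero. For $x\in\{\varphi<0\}$, the segment $[z,x]$ meets $\{u=0\}$ exactly when $u/\|u\|=-u_z/\|u_z\|$. Thus $W_r(\varphi,z)$ is obtained by removing one point from the factor $S^{\nu-1}$, and it is contractible.
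\end{proof}

Next we choose points in such sets continuously. The statement also controls the boundaries of simplices of dimension $r+1$, which will be needed for bounded components.

\begin{lemma}\label{lem:selection}
Let $P$ be a finite simplicial complex, $M$ an open subset of a Euclidean space, and $r\ge0$. Let $\cV\subset P\times M$ be open, with $(r-1)$-connected slices $V_\omega\subset M$ for all $\omega\in P$. Let $P_0$ be a subcomplex of dimension at most $r$, possibly empty, and let $s_0:P_0\to M$ be continuous with $s_0(\omega)\in V_\omega$. Then, after a subdivision of $P$, there is a continuous map $s$ from the $r$-skeleton to $M$ such that:
\begin{enumerate}[\rm(i)]
\item $s(\sigma)\subset V_\omega$ whenever $\sigma$ is a simplex of dimension at most $r$ and $\omega$ lies in a simplex containing $\sigma$;
\item $[s_0(\omega),s(\omega)]\subset V_\omega$ for all $\omega\in P_0$.
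\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} By compactness there is $\delta>0$ such that $V_\omega$ contains the open ball of radius $\delta$ about $s_0(\omega)$ for every $\omega\in P_0$. Replace these slices by the balls. This removes a closed set from $\cV$, so the hypotheses still hold. For the new slices (i) implies (ii), so we only prove (i).

\emph{Step 2.} For $j=0,\dots,r$ we construct a finite open cover $\cO_j$ of $P$ and non-empty compact sets $C_O$, $O\in\cO_j$, with $\overline O\times C_O\subset\cV$. For $j\ge1$ and $O\in\cO_j$ we also require that every continuous map
\begin{equation}\label{eq:fill}
S^{j-1}\longrightarrow\bigcup\{C_{O'}:\ O'\in\cO_{j-1},\ \overline{O'}\cap\overline O\ne\emptyset\}
\end{equation}
extend to a map of the $j$-ball into $C_O$.

For $j=0$, take single points for the $C_O$ and use the openness of $\cV$. Let $1\le j\le r$ and $\omega\in P$. The union of the sets $C_{O'}$ with $O'\in\cO_{j-1}$ and $\omega\in\overline{O'}$ is a compact subset of $V_\omega$, so it lies in a finite polyhedron $L\subset V_\omega$. Since $V_\omega$ is $(j-1)$-connected, the $(j-1)$-skeleton of $L$ contracts to a point within $V_\omega$. Let $C$ be the union of $L$ and the image of this contraction. By cellular approximation, every map $S^{j-1}\to L$ is null-homotopic in $C$.

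Choose a neighborhood $O$ of $\omega$ so small that $\overline O\times C\subset\cV$ and that $\overline O$ meets only those $\overline{O'}$, $O'\in\cO_{j-1}$, which contain $\omega$. Put $C_O=C$. Finitely many such neighborhoods form $\cO_j$.

\emph{Step 3.} Subdivide $P$ so finely that the closed star of every simplex lies in a member of each cover. For a $j$-simplex $\sigma$ with $j\le r$, choose $O_\sigma\in\cO_j$ containing its closed star. We define $s$ by induction on $j$ so that $s(\sigma)\subset C_{O_\sigma}$. This is immediate for vertices. If $\sigma'$ is a facet of $\sigma$, then $O_{\sigma'}$ meets $O_\sigma$. Hence $s|_{\partial\sigma}$ is a map of the kind \eqref{eq:fill}, and it extends over $\sigma$ as required. Property (i) follows from $\overline{O_\sigma}\times C_{O_\sigma}\subset\cV$.
\end{proof}

We can now prove the separation theorem for regular systems.

\begin{theorem}\label{thm:regular}
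Let $X$ be regular.
\begin{enumerate}[\rm(a)]
\item Two points of $X$ lie in different connected components if and only if every path in $\R^n$ joining them meets a ridge $R(f_\lambda)$, $\lambda\in\Lambda$, of codimension at most $m$. All these ridges are disjoint from $X$.
\item For every $i\ge0$, the map $H_i(X)\to H_i(\R^n\setminus\cR_{m+i})$ induced by inclusion is injective.
\end{enumerate}
\end{theorem}

\begin{proof}
We have seen that the ridges miss $X$. The components of the manifold $X$ are path-connected, which gives sufficiency in (a). Necessity is the case $i=0$ of (b). To prove (b), put $r=m+i$ and $\Omega=\R^n\setminus\cR_r$.

\emph{Step 1.} Let $\zeta\in H_i(X)$ vanish in $\Omega$. Gluing the simplices of a bounding chain and subdividing, we obtain a finite simplicial pair $(K,K_0)$ with $\dim K\le i+1$, a continuous map $\gamma:(K,K_0)\to(\Omega,X)$, and a class $\xi\in H_i(K_0)$ such that $\gamma_*\xi=\zeta$ and $\xi$ vanishes in $H_i(K)$.

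Introduce slack variables by setting
\begin{equation}\label{eq:slack}
M=\R^n\times(0,\infty)^{m-p},\qquad \Phi(x,y)=F(x)+(0,y).
\end{equation}
Then $M$ is convex, $0$ is a regular value of $\Phi$, and $Y=\Phi^{-1}(0)$ projects homeomorphically onto $X$. Let $\eta:K_0\to Y$ be the lift of $\gamma|_{K_0}$.

\emph{Step 2.} Triangulate $P=K\times S^{m-1}$ with $P_0=K_0\times S^{m-1}$ as a subcomplex. Note that $\dim P\le r$. Put $U_\lambda=\{(x,y)\in M:\lambda^T\Phi(x,y)<0\}$ and
\begin{equation}\label{eq:slices}
V_{(t,\lambda)}=
\begin{cases}
\{(x,y)\in U_\lambda:\ x\in W_r(f_\lambda,\gamma(t))\},&\lambda\in\Lambda,\\
U_\lambda,&\lambda\notin\Lambda.
\end{cases}
\end{equation}
All these sets lie in $M\setminus Y$.

For $\lambda\in\Lambda$ we have $f_\lambda(x)<0$ on $U_\lambda$. The set $\cV$ with slices \eqref{eq:slices} is therefore obtained from the open set $\{\lambda^T\Phi<0\}\subset P\times M$ by deleting the points for which $\lambda\in\Lambda$ and $[\gamma(t),x]$ meets a ridge of $f_\lambda$ of codimension at most $r$. The deleted condition is closed by Lemma \ref{lem:closed}. Hence $\cV$ is open.

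If $\lambda\in\Lambda$, the slice projects onto $W_r(f_\lambda,\gamma(t))$, as one sees by taking $y$ small. If $\lambda\notin\Lambda$, some slack variable has a negative coefficient in $\lambda^T\Phi$, so the slice projects onto $\R^n$. In both cases the fibers are convex. Since $\gamma(t)\in\Omega$, Lemmas \ref{lem:convex} and \ref{lem:visible} show that every slice is $(r-1)$-connected.

\emph{Step 3.} Define $s_0$ on $P_0$ by \eqref{eq:tube}. The compact set $\gamma(K_0)$ lies in the open set $\Omega$. Hence, for small $\rho$, the segment from $\gamma(t)$ to the $x$-component of $s_0(t,\lambda)$ stays in $\Omega$. Since also $s_0(t,\lambda)\in U_\lambda$, we have $s_0(t,\lambda)\in V_{(t,\lambda)}$.

Lemma \ref{lem:selection} now gives a map $s:P\to M\setminus Y$ whose restriction to $P_0$ is homotopic to $s_0$ in $M\setminus Y$. The class $\xi\times[S^{m-1}]$ vanishes in $P$, so
\[
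T(\eta_*\xi)=(s_0)_*(\xi\times[S^{m-1}])=0 .
\]
By Lemma \ref{lem:tube}, $\eta_*\xi=0$. Therefore $\zeta=0$.
\end{proof}

\begin{remark}
A single quadric that is not regular is a cone, and hence connected. For $m=1$, Theorem \ref{thm:regular}(a) applied to a segment therefore recovers the hyperplane between the two components in \cite{NCS}.
\end{remark}

For a bounded component, one codimension can be saved and regularity can be dropped. With $r=m-1$, the construction above stops one dimension short. After homogenization, however, each remaining obstruction is invariant modulo $2$ under the antipodal map, whereas a bounded component is distinct from its antipode.

\begin{theorem}\label{thm:bounded}
Let $n>m$, and let $X_1$ be a bounded connected component of $X_\le$. Then every path in $\R^n$ from $X_1$ to $X_\le\setminus X_1$ meets a flat of codimension at most $m-1$ on which some Lagrangian $f_\lambda$, $\lambda\in\Lambda$, is strictly positive. Such a flat is disjoint from $X_\le$.
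\end{theorem}

\begin{proof}
The last assertion holds because $f_\lambda\le0$ on $X_\le$. Suppose that a path $\gamma:[0,1]\to\R^n$ from $X_1$ to $X_\le\setminus X_1$ meets no such flat.

\emph{Step 1: homogenization.} Let $\widehat F:\R^{n+1}\to\R^m$ be the homogeneous quadratic map with $\widehat F(x,1)=F(x)$. Put
\[
D=\R^{n+1}\setminus\{0\},\qquad G(v)=\frac{\widehat F(v)}{\|v\|^2}\quad(v\in D),\qquad C_0=\{0\}^p\times(-\infty,0]^{m-p}.
\]
Write $\widehat\gamma(t)=(\gamma(t),1)$, $a=\widehat\gamma(0)$ and $b=\widehat\gamma(1)$.

The map $x\mapsto(x,1)/\|(x,1)\|$ identifies $X_\le$ with the part of $Z=S^n\cap G^{-1}(C_0)$ in the open upper hemisphere. The closed semialgebraic set $X_\le$ has finitely many components. Hence the image $Z_1$ of $X_1$ is compact and is open in $Z$. Choose an open neighborhood $O$ of $Z_1$ in $S^n$ with $\overline O\cap Z=Z_1$. Then choose $\varepsilon>0$ such that $\operatorname{dist}(G(v),C_0)\ge\varepsilon$ on the boundary of $O$, and let
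\[
C=\{y\in\R^m:\ \operatorname{dist}(y,C_0)<\varepsilon\}.
\]
The normalizations of $b$, $-a$ and $-b$ lie in $Z\setminus Z_1$, hence outside $\overline O$. Consequently,
\begin{equation}\label{eq:four}
\text{the component of $a$ in $G^{-1}(C)$ contains none of $b$, $-a$, $-b$.}
\end{equation}

\emph{Step 2: four linking spheres.} Put $M=D\times C$ and $\Phi(v,y)=G(v)-y$. Then $0$ is a regular value, and $Y=\Phi^{-1}(0)$ is homeomorphic to $G^{-1}(C)$. The involution $\iota(v,y)=(-v,y)$ preserves $\Phi$.

Take $N\lambda=(0,-\lambda)$ in Lemma \ref{lem:tube}. For $v\in\{\pm a,\pm b\}$, the map $T$ sends the point $(v,G(v))$ to the class $\mu(v)\in H_{m-1}(M\setminus Y;\Z_2)$ of the sphere
\begin{equation}\label{eq:meridian}
\lambda\longmapsto(v,\,G(v)+\rho\lambda),\qquad \lambda\in S^{m-1},
\end{equation}
where $0<\rho<\varepsilon$. Clearly $\iota_*\mu(v)=\mu(-v)$. Since $n>m$, we have $H_m(M;\Z_2)=H_m(S^n;\Z_2)=0$, so $T$ is injective. By \eqref{eq:four}, the sum of the four points is non-zero in $H_0(Y;\Z_2)$. Therefore
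\begin{equation}\label{eq:notinvariant}
\iota_*\big(\mu(a)+\mu(b)\big)\ne\mu(a)+\mu(b).
\end{equation}

\emph{Step 3: the sets $U_\lambda$.} For $\lambda\in S^{m-1}$, put
\[
U_\lambda=\{\lambda^T\Phi<0\}\subset M\setminus Y,\qquad \varphi_\lambda(v)=\lambda^T\widehat F(v)-\varepsilon\|v\|^2 .
\]
The supremum of $\lambda^Ty$ over $C$ is $\varepsilon$ if $\lambda\in\Lambda$, and $+\infty$ otherwise. Thus $U_\lambda$ projects, with convex fibers, onto $\{\varphi_\lambda<0\}$ in the first case and onto $D$ in the second. By Lemma \ref{lem:convex} and \eqref{eq:sphere}, $U_\lambda$ is empty or homotopy equivalent to a sphere. The reduced group $\widetilde H_{m-1}(U_\lambda;\Z_2)$ therefore has at most two elements. Since $\iota$ preserves $U_\lambda$,
\begin{equation}\label{eq:trivial}
\iota_*\ \text{ is the identity on }\ \widetilde H_{m-1}(U_\lambda;\Z_2).
\end{equation}

\emph{Step 4: selection.} For $\lambda\in\Lambda$, the ridge of the quadratic form $\varphi_\lambda$ is a linear subspace on which $\lambda^T\widehat F(v)\ge\varepsilon\|v\|^2$. If it contains $\widehat\gamma(t)$, then $\{x:(x,1)\in R(\varphi_\lambda)\}$ is a flat through $\gamma(t)$, of the same codimension, on which $f_\lambda\ge\varepsilon$. By our supposition, $\widehat\gamma$ meets none of these ridges of codimension at most $m-1$.

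Let $P=[0,1]\times S^{m-1}$ and $P_0=\{0,1\}\times S^{m-1}$. Define
\[
V_{(t,\lambda)}=
\begin{cases}
\{(v,y)\in U_\lambda:\ v\in W_{m-1}(\varphi_\lambda,\widehat\gamma(t))\},&\lambda\in\Lambda,\\
U_\lambda,&\lambda\notin\Lambda.
\end{cases}
\]
As in the preceding proof, Lemma \ref{lem:closed} shows that these are the slices of an open subset of $P\times M$. They are $(m-2)$-connected: for $\lambda\in\Lambda$ by Lemmas \ref{lem:convex} and \ref{lem:visible}, and otherwise because $D\simeq S^n$. Formula \eqref{eq:meridian}, with $v=a$ for $t=0$ and $v=b$ for $t=1$, defines $s_0$ on $P_0$ with $s_0(t,\lambda)\in V_{(t,\lambda)}$. Lemma \ref{lem:selection} with $r=m-1$ gives a map $s$ on the $(m-1)$-skeleton of a triangulation of $P$.

\emph{Step 5: contradiction.} The space $P$ is a compact $m$-manifold with boundary $P_0$. Modulo $2$, the boundaries of its $m$-simplices $\tau$ add up to $P_0$. By Lemma \ref{lem:selection}(ii),
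\[
\mu(a)+\mu(b)=\sum_\tau s_*[\partial\tau]\qquad\text{in } H_{m-1}(M\setminus Y;\Z_2).
\]
By Lemma \ref{lem:selection}(i), each $s(\partial\tau)$ lies in a single set $U_\lambda$, where it is a reduced cycle. By \eqref{eq:trivial}, every term on the right is fixed by $\iota_*$. This contradicts \eqref{eq:notinvariant}.
\end{proof}

The flats in these two theorems come from Lagrangians, and one might hope to do better with other flats. The next theorem rules this out: every flat of smaller codimension may meet $X$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[\rm(a)]
\item For all $m\ge1$ and $i\ge0$, there is a regular level set $X$ of $m$ quadratic functions, in some $\R^n$, with $\widetilde H_i(X)\ne0$, which meets every flat of codimension at most $m+i-1$. For $i=0$ this set is disconnected.
\item For every $m\ge2$, there is a disconnected regular level set of $m$ quadratic functions, in some $\R^n$ with $n>m$, which has a bounded component and meets every flat of codimension at most $m-2$.
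\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_m$ be the vertices of a simplex in $\R^{m-1}$ containing the unit ball, so that
\begin{equation}\label{eq:simplex}
\min_j e_j^Tz\le-\|z\|\qquad\text{for all } z\in\R^{m-1}.
\end{equation}
Both examples have the form
\[
X=\{(u,w_1,\dots,w_m)\in(\R^d)^{m+1}:\ \|w_j\|^2=g_j(u),\ j=1,\dots,m\}.
\]
Each $g_j$ will contain an additive constant $\delta_j\in(-1,1)$. We choose these constants by Sard's theorem so that $X$ is regular.

It is enough to show that $X$ meets every flat $H$ of codimension exactly $d-1$. Write $H=\{Qu+\sum_jQ_jw_j=\beta\}$, where all the matrices have size $(d-1)\times d$. Each $Q_j$ has a non-zero kernel, and moving $w_j$ along it makes $\|w_j\|$ arbitrarily large without leaving $H$. By continuity, it suffices to find a point of $H$ with
\begin{equation}\label{eq:relaxed}
\|w_j\|^2\le g_j(u),\qquad j=1,\dots,m.
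\end{equation}

(a) Take $d=m+i$, write $u=(z,t,h)\in\R^{m-1}\times\R\times\R^i$, and put
\[
g_j(u)=\|z\|^2+(t-2)^2+\|h\|^2-1+2t\,e_j^Tz+\delta_j .
\]
Consider the continuous map $\theta=(t-2-\|z\|,\,h)$ with values in $\R^{i+1}$. Where $\theta=0$, inequality \eqref{eq:simplex} gives an index $j$ with
\[
g_j(u)\le2\|z\|^2-1-2(2+\|z\|)\|z\|+\delta_j=-4\|z\|-1+\delta_j<0 .
\]
Hence $\theta$ maps $X$ into $\R^{i+1}\setminus\{0\}$. On the $i$-sphere $\{z=0,\ (t-2)^2+\|h\|^2=4\}$ we have $g_j=3+\delta_j>0$, so this sphere lifts to $X$ with constant $w_j$. The map $\theta$ sends the lift homeomorphically onto the sphere of radius $2$ about the origin. Thus $\widetilde H_i(X)\ne0$.

Suppose that $\ker Q$ contains a non-zero vector with zero $t$-component. Start at any point of $H$ and move $u$ in that direction. All $g_j$ tend to $+\infty$, so \eqref{eq:relaxed} eventually holds. Otherwise $\ker Q$ is a line transversal to $\{t=0\}$. Then $Q$ is surjective, and $Qu=\beta$ has a solution with $t=0$. At this solution $g_j(u)\ge3+\delta_j>0$, so \eqref{eq:relaxed} holds with all $w_j=0$.

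(b) Take $d=m-1$, so that $n=m^2-1>m$, and put
\[
g_j(u)=\|u\|^2+1+3e_j^Tu+\delta_j .
\]
All $g_j$ are positive at $u=0$ and for large $\|u\|$. By \eqref{eq:simplex}, some $g_j$ is negative at each point with $\|u\|=1$. Hence $X\cap\{\|u\|<1\}$ is a non-empty, bounded, open and closed proper subset of $X$. Starting at any point of $H$ and moving $u$ along $\ker Q\ne\{0\}$, we again reach \eqref{eq:relaxed}.
\end{proof}

We turn to duality. Ridges of codimension at most $m$ separate the components of a regular $X$, and those of codimension at most $m-1$ decide whether it is empty.

\begin{theorem}\label{thm:alternative}
Let $X$ be regular. Then $X=\emptyset$ if and only if $\cR_{m-1}=\R^n$.
\end{theorem}

\begin{proof}
[Proof for sufficiency] The set $\cR_{m-1}$ is disjoint from $X$.

\noindent\emph{Proof for necessity.} Suppose that $z\notin\cR_{m-1}$. Use \eqref{eq:slack} and \eqref{eq:slices} with $r=m-1$, with $K$ a single point mapped to $z$, and with $P_0=\emptyset$. Lemma \ref{lem:selection} gives a continuous map $s:S^{m-1}\to M$ with $\lambda^T\Phi(s(\lambda))<0$ for all $\lambda$. Since $M$ is convex, $s$ extends to the closed unit ball. The vector field $\Phi\circ s$ points inward on the boundary, so it has a zero by Brouwer's theorem. Hence $X\ne\emptyset$.
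\end{proof}

\begin{corollary}[$\mathcal S$-lemma with several equalities]\label{cor:slemma}
Let $f,g_1,\dots,g_k$ be quadratic functions, and suppose that the gradients of the $g_j$ are linearly independent on their common zero set. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $g_1(x)=\dots=g_k(x)=0$ implies $f(x)\ge0$.
\item Every point of $\R^n$ lies on a ridge of codimension at most $k$ of some function $\lambda_0f+\sum_{j=1}^k\lambda_jg_j$, with $\lambda_0\ge0$ and $(\lambda_0,\dots,\lambda_k)\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:alternative} to $\{g_1=\dots=g_k=0,\ f<0\}$, with $m=k+1$.
\end{proof}

The classical conclusion $f+\sum\lambda_jg_j\ge0$ is the case in which a single ridge covers $\R^n$. In general the codimension $k$ is needed. For $f=1-\|x\|^2$ and $g_j=x_j$ on $\R^k$, statement (i) holds and every ridge is a point. For $k=1$ this is the basic example in which $\{g=0\}$ separates $\{f<0\}$ and the classical multiplier fails to exist \cite{NS}.

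The following consequences of Theorem \ref{thm:bounded} require no constraint qualification.

\begin{corollary}\label{cor:bounded}
\begin{enumerate}[\rm(a)]
\item If $m=2$ and $n\ge3$, a bounded component of $X_\le$ and any other component lie on opposite sides of a hyperplane on which some Lagrangian is positive.
\item Let $x^*$ be a strict local minimizer of a quadratic function $f$ subject to $k$ quadratic equalities or non-strict inequalities, with $n>k+1$. Let $x'\ne x^*$ be feasible with $f(x')\le f(x^*)$. Then every path from $x^*$ to $x'$ meets a flat of codimension at most $k$ that contains no feasible point of value at most $f(x^*)$.
\item Let $n>m+1$, let $x,x'$ lie in different components of $X_\le$, and let $B$ be a closed ball containing them. Then every path from $x$ to $x'$ meets a flat of codimension at most $m$ that is disjoint from $X_\le\cap B$.
\end{enumerate}
\end{corollary}

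\begin{proof}
For (a), apply Theorem \ref{thm:bounded} to a segment joining the two components. The resulting flat misses $X_\le$, so it is a hyperplane. It meets the segment, so the components lie on opposite sides of it. For (b), add the constraint $f\le f(x^*)$, which makes $\{x^*\}$ a component of a system of $k+1$ functions. For (c), add the quadratic inequality defining $B$.
\end{proof}

Finally, there may be no ridges at all.

\begin{corollary}\label{cor:submersion}
If the Jacobian of a quadratic map $F:\R^n\to\R^m$ has rank $m$ everywhere, then every level set of $F$ is non-empty and has the homology of a point.
\end{corollary}

\begin{proof}
For any $y\in\R^m$, no Lagrangian of the system $F-y=0$ has a stationary point, so all $\cR_r$ are empty. Apply Theorems \ref{thm:alternative} and \ref{thm:regular}(b).
\end{proof}

For $n=m$ this is the known bijectivity of quadratic local diffeomorphisms. Compare Wang's theorem on the Jacobian problem in degree two \cite{Wa} and Balreira's inversion theorem \cite{Ba}.

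\section{Discussion}

The separating hyperplane of \cite{NCS} is the case $m=1$ of a general law. The components of a regular intersection of $m$ quadrics are kept apart by flats of codimension at most $m$. When $n>m$, a bounded component of any intersection is cut off by flats of codimension at most $m-1$. Theorem \ref{thm:sharp} shows that these numbers are exact. Theorem \ref{thm:alternative} supports the view of \cite{NCS} that separation and duality belong together, since for regular systems ridges account for both. The proportionality of Hessians found in \cite{NCS}, on the other hand, is special to one function: the compact set $\{\|x\|^2=2,\ x_1^2=1\}\subset\R^3$ is separated by every quadratic function sufficiently close to $x_1$.

Two questions are not settled here. For two unbounded components of a singular level set, Corollary \ref{cor:bounded}(c) only provides flats that avoid the level set inside a prescribed ball. We do not know whether flats of codimension bounded in terms of $m$ can avoid all of it. Also, our argument is homological, and it does not decide whether the level sets in Corollary \ref{cor:submersion} are contractible.

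\begin{thebibliography}{99}\small

\bibitem{Ag} A. A. Agrachev, \emph{Topology of quadratic maps and Hessians of smooth maps}, Itogi Nauki, VINITI, Algebra. Topologiya. Geometriya \textbf{26} (1988), 85--124.

\bibitem{AL} A. Agrachev and A. Lerario, \emph{Systems of quadratic inequalities}, Proc. London Math. Soc. \textbf{105} (2012), 622--660.

\bibitem{Ba} E. C. Balreira, \emph{Foliations and global inversion}, arXiv:0808.0117.

\bibitem{BDS} G. Blekherman, S. S. Dey and S. Sun, \emph{Aggregations of quadratic inequalities and hidden hyperplane convexity}, arXiv:2210.01722.

\bibitem{BD} G. Blekherman and A. Dunbar, \emph{A topological approach to simple descriptions of convex hulls of sets defined by three quadrics}, arXiv:2405.18282.

\bibitem{Br} G. E. Bredon, \emph{Topology and Geometry}, Graduate Texts in Mathematics 139, Springer, 1993.

\bibitem{DIK} A. Degtyarev, I. Itenberg and V. Kharlamov, \emph{On the number of components of a complete intersection of real quadrics}, arXiv:0806.4077.

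\bibitem{DMS} S. S. Dey, G. Mu\~noz and F. Serrano, \emph{On obtaining the convex hull of quadratic inequalities via aggregations}, arXiv:2106.12629.

\bibitem{LL} M. Larsen and A. Lindenstrauss, \emph{The higher connectivity of intersections of real quadrics}, arXiv:math/0508388.

\bibitem{Mi} E. Michael, \emph{Continuous selections II}, Ann. of Math. \textbf{64} (1956), 562--580.

\bibitem{NCS} H.-Q. Nguyen, Y.-C. Chu and R.-L. Sheu, \emph{On separation of level sets for a pair of quadratic functions}, arXiv:2012.10308.

\bibitem{NS} H.-Q. Nguyen and R.-L. Sheu, \emph{Geometric properties for level sets of quadratic functions}, J. Global Optim. \textbf{73} (2019), 349--369.

\bibitem{NSX} H.-Q. Nguyen, R.-L. Sheu and Y. Xia, \emph{Deciding whether two quadratic surfaces actually intersect}, arXiv:2012.10318.

\bibitem{Us} V. V. Uspenskij, \emph{A selection theorem for $C$-spaces}, Topology Appl. \textbf{85} (1998), 351--374.

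\bibitem{WSN} M.-C. Wang, R.-L. Sheu and H.-Q. Nguyen, \emph{Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities}, arXiv:2608.30571.

\bibitem{Wa} S. S.-S. Wang, \emph{A Jacobian criterion for separability}, J. Algebra \textbf{65} (1980), 453--494.

\bibitem{XWS} Y. Xia, S. Wang and R.-L. Sheu, \emph{S-lemma with equality and its applications}, Math. Program. \textbf{156} (2016), 513--547.

\bibitem{Yi} U. Yildiran, \emph{Convex hull of two quadratic constraints is an LMI set}, IMA J. Math. Control Inform. \textbf{26} (2009), 417--450.

\end{thebibliography}

\end{document}
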